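# A minimax threshold for estimating an expanding dynamical system from unordered observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an expanding map of the torus $\mathbb T^d$, $d\ge2$, with Hölder smoothness $s>1$, from $m$ exact states of one orbit. The orbit starts at a uniform point, each state is recorded independently with probability $1/D$, and the order of the records is lost. Around volume-preserving maps, the local minimax risk in uniform norm has an all-or-nothing transition at $D=m^{(s-1)/(s+1)}$. Below this value, a polynomial-time estimator attains the rate $(D/m)^{s/d}$, which is optimal even when the dates are known. Above it, no estimator is consistent: after a random change of coordinates tending to the identity in $C^s$, the records are asymptotically indistinguishable from an independent uniform sample. The threshold and the rates are determined up to logarithmic factors.

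*Index Terms* — Deterministic dynamical system, unordered data, minimax bound, phase transition, spacings.

*AMS Classification*: 62G05, 62C20, 37M10, 37D20.

## 1 Introduction

A deterministic dynamical system is usually estimated by interpolation, since pairs of successive states lie on the graph of the unknown map. This principle underlies the forecasting methods of Farmer and Sidorowich [8] and the estimator of Bosq and Guégan [6]. Guerre and Maës [9] on an interval, and Berlinet and Biau [5] in higher dimension, expressed the minimax rate for $C^1$ maps through the spacings of the observations. These spacings, like the familiar picture of an orbit as a cloud of dots, do not depend on the order in which the points appeared. The estimators depend on it entirely. We ask how much of the dynamics can be read from the cloud alone, especially when most of the dots are missing.

The model is

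$$X_{i+1}=\phi(X_i),\quad i\ge1,\qquad X_1\text{ uniform on }\mathbb T^d, \tag{1.1}$$

where $\phi$ is an unknown expanding map of smoothness $s$. The first state is recorded, and each later state is recorded independently with probability $1/D$, until there are $m$ records. If $\tau_1<\dots<\tau_m$ are the recording times, the statistician receives only the set

$$\mathcal C_m=\{X_{\tau_1},\dots,X_{\tau_m}\}. \tag{1.2}$$

About $m/D$ of the ordered pairs of points of $\mathcal C_m$ are pairs of successive states. If we knew which ones, interpolation would give an error of order $(D/m)^{s/d}$.

Estimation without the time order has mainly been studied for stochastic or parametric systems. Huang, Song and Schneider [10] and Tran, Tran and Nguyen [13] propose algorithms, and Weinreb et al. [15] discuss what a stationary distribution leaves undetermined. There is also a statistical theory of regression with unknown correspondence, for linear maps (Pananjady, Wainwright and Courtade [11]) and monotone functions (Rigollet and Weed [12]).

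The work closest to ours is that of Arias-Castro, Donoho, Huo and Tovey [1, 2] on the number of independent random points that a smooth curve or surface can contain. If the $m^2$ pairs were independent points of $\mathbb T^{2d}$, their count would allow a graph of smoothness $s$ to pass through about $m^{2/(s+1)}$ of them by chance. Comparison with $m/D$ suggests the critical value

$$D_m^*=m^{(s-1)/(s+1)}. \tag{1.3}$$

However, the pairs are far from independent. Moreover, chance fits do not by themselves rule out estimation, since every record is an exact function of every earlier one.

We prove that (1.3) is the true threshold, up to logarithmic factors, locally around volume-preserving maps in dimension $d\ge2$ (Theorem 3.1). Below it, losing the dates costs at most a logarithmic factor. Above it, the minimax risk does not tend to zero, although dated records still give a polynomial rate for every $D=m^\beta$ with $\beta<1$. We know of no earlier minimax result for the experiment (1.2).

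The main difficulty is the impossibility statement (Theorem 3.2). As in [5, 9], we perturb $\phi$ by conjugation. Here the conjugacy is random, acts at many scales and preserves volume. Conjugation has a particular advantage for our problem: the unrecorded states never interact with the randomness. We then use a truncated second moment argument, a method familiar from planted detection problems (see Arias-Castro and Verzelen [3]). The new ingredient is Proposition 5.1, which bounds the combined likelihood of all ways of linking a finite set of points in terms of their spacings.

Section 2 collects the geometric tools. Section 3 states the results and describes the estimator, Section 4 treats the example of [5], and Section 5 contains the proofs.

## 2 Expanding maps and local translations

### 2.1 Notations

Throughout, $d\ge2$, $|x-y|$ is the distance on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\operatorname{vol}$ is Lebesgue measure. We write $\Lambda=\log m$. The letter $C$ denotes constants independent of $m$ and $D$.

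For $s\ge1$, put $r=\lceil s\rceil-1$. We denote by $\|\psi\|_s$ the maximum of the uniform norms of $\mathrm d\psi,\dots,\mathrm d^r\psi$ and of the Hölder constant of exponent $s-r$ of $\mathrm d^r\psi$. For a vector field, such as $H-I$ with $H$ close to the identity $I$, the uniform norm of the field is also included. For $s>1$ and $L>\gamma>1$, let

$$\mathcal E=\big\{\psi:\mathbb T^d\to\mathbb T^d\ :\ \|\psi\|_s\le L,\ \ |\mathrm d\psi(x)\xi|\ge\gamma|\xi|\text{ for all }x,\xi\big\}.$$

By the chain rule, $\|f\circ H\|_s\le C\|f\|_s$ when $\|H-I\|_s\le1$. Hence a composition of maps $H_i$ is within $C\sum\|H_i-I\|_s$ of $I$ when this sum is small. Likewise, the time-one map of a small smooth field $Z$ is within $C\|Z\|_s$ of $I$. The chain rule also gives

$$\limsup\|H\circ\psi\circ H^{-1}\|_s\le\|\psi\|_s\quad\text{as }\|H^{\pm1}-I\|_s\to0. \tag{2.1}$$

### 2.2 Cells of an expanding map

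Let $\psi\in\mathcal E$, and let

$$\mathcal Pf(z)=\sum_{\psi(x)=z}\frac{f(x)}{|\det\mathrm d\psi(x)|}$$

be its Frobenius–Perron operator. A lift $\tilde\psi$ of $\psi$ is a diffeomorphism of $\mathbb R^d$ with $\gamma^{-1}$-Lipschitz inverse. Given $z$ and $t\ge1$, the sets $\tilde\psi^{-t}(z+n+[0,1)^d)$, $n\in\mathbb Z^d$, project to a partition of $\mathbb T^d$ into *cells of order $t$*.

Each cell contains one point $x$ of $\psi^{-t}(z)$, and its image under $\psi^i$, $0\le i\le t$, has diameter at most $\sqrt d\,\gamma^{i-t}$. By the classical distortion estimate, $|\det\mathrm d\psi^t|^{-1}$ is everywhere on the cell within a factor $C$ of the volume of the cell.

**Lemma 2.1** *The following bounds hold uniformly over $\psi\in\mathcal E$ and $t\ge1$.*

(a) *We have $C^{-1}\le\mathcal P^t1\le C$. For any Borel set $E$, $\mathcal P^t\mathbf 1_E(z)$ is at most $C$ times the total volume of the cells meeting $E$. If $Q$ is a cube of side at least $4\sqrt d\,\gamma^{-t}$, then $\mathcal P^t\mathbf 1_Q\ge C^{-1}\operatorname{vol}Q$.*

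(b) *Let $Q\subset\mathbb T^d$ be a Borel set, $P:Q\to\mathbb T^d$ a continuous map and $\rho>0$. If $P$ is $\gamma^{t-1}$-Lipschitz, then*

$$\operatorname{vol}\{x\in Q:|\psi^tx-Px|\le\rho\}\le C\rho^d. \tag{2.2}$$

*If $|Px-Px'|\ge|x-x'|$ on $Q$, then*

$$\operatorname{vol}\{x:\psi^tx\in Q,\ |x-P(\psi^tx)|\le\rho\}\le C\rho^d. \tag{2.3}$$

We need two further classical facts (Baladi [4], Chapter 2). Let $[\,\cdot\,]$ be the Hölder seminorm of exponent $\alpha=\min(s-1,1)$. For positive $f$,

$$[\log\mathcal P^tf]\le\gamma^{-\alpha t}[\log f]+C. \tag{2.4}$$

If $\psi$ preserves volume, there is $\vartheta<1$ such that every Hölder probability density $f$ satisfies

$$\|\mathcal P^tf-1\|_\infty\le C\vartheta^t(\|f\|_\infty+[f]). \tag{2.5}$$

### 2.3 Local translations

Consider a grid of cubes of side $h$ in $\mathbb T^d$ and a margin $\omega\le h/4$. The *core* of a cube consists of its points at distance at least $\omega$ from its boundary.

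**Lemma 2.2** *Assign to each cube $Q$ a vector $\xi_Q$ with $|\xi_Q|\le a\le\omega/2$. There is a volume-preserving $C^\infty$ diffeomorphism $H$, depending continuously on these vectors, with the following properties.*

(a) *Each cube $Q$ is invariant. The restriction $H|_Q$ depends only on $\xi_Q$, and is the identity if $\xi_Q=0$.*

(b) *On the core of $Q$, $H^{\pm1}(x)=x\pm\xi_Q$.*

(c) *We have $\|H-I\|_\infty\le Cah/\omega$. Also $\|H^{\pm1}-I\|_s\le Cah\,\omega^{-s-1}$ when this quantity is small enough.*

This construction is where $d\ge2$ is needed.

## 3 Nonparametric estimation from unordered observations

### 3.1 Risks and hypotheses

Let $D=D_m\ge1$. In (1.2), $\tau_1=1$ and the gaps $\tau_{j+1}-\tau_j$ are independent geometric variables of mean $D$, independent of $X_1$. For $0<\epsilon<1$, set

$$\mathcal V_\epsilon(\phi)=\{\psi\in\mathcal E:\|\psi-\phi\|_\infty\le\epsilon\},\qquad
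\mathcal R_m=\inf_{\hat\psi}\sup_{\psi\in\mathcal V_\epsilon(\phi)}\mathbb E_\psi\|\hat\psi-\psi\|_\infty ,$$

where $\hat\psi$ is any estimator based on $\mathcal C_m$. Let $\mathcal R_m^\dagger$ be the same risk for estimators based on the dated records $(\tau_j,X_{\tau_j})_{j\le m}$. Clearly $\mathcal R_m^\dagger\le\mathcal R_m\le\epsilon$.

The lower bounds use two hypotheses on the center of the neighborhood.

- **A1**$(\phi)$ We have $\|\phi\|_s<L$ and $\min_{x,\,|\xi|=1}|\mathrm d\phi(x)\xi|>\gamma$.
- **A2**$(\phi)$ The map $\phi$ preserves Lebesgue measure.

The first leaves room for perturbations within $\mathcal E$. The second lets us construct alternatives with a common invariant density. The upper bounds require neither.

### 3.2 The threshold

**Theorem 3.1** *Let $d\ge2$ and $s>1$, and assume* **A1**$(\phi)$ *and* **A2**$(\phi)$. *There is $c=c(d,s)$ such that the following statements hold for large enough $m$.*

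(a) *If $1\le D\le m$, then*
$$\Lambda^{-c}(D/m)^{s/d}\le\mathcal R_m^\dagger\le\Lambda^{c}(D/m)^{s/d}.$$

(b) *If $1\le D\le\Lambda^{-c}D_m^*$, then*
$$\Lambda^{-c}(D/m)^{s/d}\le\mathcal R_m\le\Lambda^{c}(D/m)^{s/d}.$$

(c) *If $D\ge\Lambda^{c}D_m^*$, then*
$$\mathcal R_m\ge\frac{\gamma-1}{10(L+1)}\,\epsilon .$$

In case (c), the data improve on the trivial estimator $\hat\psi=\phi$ by at most a constant factor.

The threshold has a simple interpretation. The underlying orbit has length about $n=mD$, and $D=D_m^*$ exactly when

$$(D/m)^{s/d}=n^{-1/d}.$$

Thus, up to logarithmic factors, the dates can be discarded precisely when the accuracy they provide is finer than the spacing scale of the complete orbit. Equivalently, one needs about $n^{(s+1)/(2s)}$ unordered records, against about $n^{1/2}$ dated ones.

Part (c) follows from a stronger statement, which also covers perturbations of smoothness $s=1$.

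**Theorem 3.2** *Let $d\ge2$ and $s\ge1$. Let $\phi$ be a volume-preserving map of class $C^{1+\alpha}$, for some $\alpha>0$, with $\min_{x,|\xi|=1}|\mathrm d\phi(x)\xi|>1$. There are random volume-preserving $C^\infty$ diffeomorphisms $H_m$, with $\|H_m^{\pm1}-I\|_s\le C/\Lambda$, that have the following property. If*

$$D^{s+1}\ge m^{s-1}\Lambda^{2d+7s+12}, \tag{3.1}$$

*then the law of the cloud $\mathcal C_m$ generated by $H_m\circ\phi\circ H_m^{-1}$, averaged over $H_m$, is at total variation distance $o(1)$ from the law of $m$ independent uniform points.*

### 3.3 A rate-efficient estimator

The estimator searches for local polynomial graphs containing many pairs of records, in the spirit of the multiscale counts of [2].

For each dyadic $h\in[1/m,1/8]$, divide $\mathbb T^d$ into cubes $Q$ of side $h$ and centers $x_Q$, and put $\delta=\Lambda h^s$. A *candidate* on $Q$ is a polynomial map $P$ of degree at most $r$ in $x-x_Q$, with values taken modulo $\mathbb Z^d$, such that

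- all its coefficients belong to $m^{-s}\mathbb Z\cap[-L-1,L+1]$;
- $|\mathrm dP(x_Q)\xi|\ge\frac{1+\gamma}2|\xi|$ for all $\xi$.

A *match* for $P$ is a pair $(y,y')$ of distinct records with $y\in Q$ and $|y'-P(y)|\le\delta$. The candidate is *accepted* if it has at least $\Lambda^5$ matches, no two of which share a record.

Take the smallest $h$ for which every cube has an accepted candidate. On each cube, let $\tilde\psi_m$ be an accepted candidate minimizing $|\det\mathrm dP(x_Q)|$. This last rule distinguishes the map from its iterates, which also produce many matches. If there is no such $h$, put $\tilde\psi_m=0$.

The estimator does not use $D$. For fixed $d,s,L$, it requires polynomially many arithmetic operations in $m$, since there are polynomially many candidates and each is tested by computing a maximum matching in a graph.

**Proposition 3.1** *Let $s>1$ and assume that*

$$D^{s+1}\le m^{s-1}\Lambda^{-(8s+d+8)}. \tag{3.2}$$

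*There is $c=c(d,s)$ such that, for large enough $m$,*

$$\sup_{\psi\in\mathcal E}\ \mathbb P_\psi\Big(\|\tilde\psi_m-\psi\|_\infty>\Lambda^c(D/m)^{s/d}\Big)\le e^{-\Lambda^2}.$$

We have not optimized the powers of $\Lambda$, and we do not determine the behavior in the logarithmic window between (3.1) and (3.2).

## 4 An example

Take the map considered in [5],

$$\phi(x,y)=(3x+y,\ x+3y)\pmod 1 .$$

Its matrix is symmetric with eigenvalues $2$ and $4$, and $\phi$ preserves Lebesgue measure. Both hypotheses therefore hold for every $s>1$, with $L>4$ and $1<\gamma<2$.

Let $s=2$ and $D=m^\beta$, $0\le\beta<1$. With dates, the local minimax risk is $m^{-(1-\beta)+o(1)}$. Without dates, it is the same for $\beta<1/3$ and stays bounded away from zero for $\beta>1/3$. Across the threshold, it jumps from about $m^{-2/3}$ to a constant.

For the $C^1$ perturbations used in [5, 9], apply Theorem 3.2 with $s=1$. A mean gap $D\ge(\log m)^{12}$ already allows a $C^1$-small change of coordinates to make the cloud indistinguishable from an independent sample.

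## 5 Proofs of the results

Throughout, $m$ is large and

$$p=1/D,\qquad k=mp,\qquad T=\lceil\Lambda^2\rceil .$$

We shall use the following property of the recording times, which we continue beyond $\tau_m$. Fix indices $j_1<\dots<j_g$ and nonempty finite sets $J_1,\dots,J_g$ of positive integers. Then

$$\mathbb P\big(\text{for every }a,\text{ the times }\tau_{j_a}+J_a\text{ are recording times and precede }\tau_{j_{a+1}}\big)\le p^{\sum_a|J_a|}, \tag{5.1}$$

with $\tau_{j_{g+1}}=\infty$. Indeed, the $a$-th event is determined at the stopping time $\tau_{j_{a+1}}$, and its conditional probability at time $\tau_{j_a}$ is at most $p^{|J_a|}$.

### 5.1 Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1**

By the distortion estimate, $\mathcal P^t\mathbf 1_E(z)$ is comparable to the total volume of the cells whose point of $\psi^{-t}(z)$ lies in $E$. This proves the first two claims of (a). For the third, every cell meeting the concentric cube of half the side is contained in $Q$.

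For (b), divide $[0,1)^d$ into cubes $B$ of side $1/2$. Let $\chi$ be an inverse branch of $\psi^t$ on $[0,1)^d$; it is $\gamma^{-t}$-Lipschitz. If $z,z'\in B$ and both $\chi z,\chi z'$ belong to the set in (2.2), then

$$|z-z'|\le2\rho+\gamma^{-1}|z-z'|.$$

For the set in (2.3), the same inequality follows from $|z-z'|\le|Pz-Pz'|\le2\rho+|\chi z-\chi z'|$. In either case these points $z$ occupy volume at most $C\rho^d$. By the distortion estimate, the set under study fills a proportion at most $C\rho^d$ of each cell. ■

**Proof of Lemma 2.2**

Use coordinates centered in $Q$. Choose a smooth cutoff $\zeta$, compactly supported in the interior of $Q$, equal to $1$ at distance at least $\omega/2$ from the boundary, and with derivatives of order $j$ bounded by $C_j\omega^{-j}$. With $\xi=\xi_Q$, define

$$Z_i(x)=\frac1{d-1}\sum_{j=1}^d\partial_j\big(\zeta(x)(\xi_ix_j-\xi_jx_i)\big).$$

This field is divergence free by antisymmetry, and equals $\xi$ where $\zeta=1$. Its derivatives of order $j$ are bounded by $C_jah\,\omega^{-j-1}$. The sum of these fields over the cubes satisfies the same bounds, hence the corresponding Hölder bound by interpolation. Take $H$ to be its time-one map. ■

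### 5.2 Proof of Theorem 3.2

The results of Section 2.2 are applied to $\phi$ with its own regularity and expansion constants. Note that (3.1) implies $p\le\Lambda^{-7}$. We shall take $H_m=\Gamma^{-1}\circ\Theta$, where $\Gamma$ and $\Theta$ are independent. The map $\Theta$ hides the relations between records far apart in time, and $\Gamma$ hides the remaining ones.

**Step 1. The map $\Gamma$.** Put $\eta=m^{-4}$. Consider the dyadic scales $h\in[\eta/(32\sqrt d),1/8]$ in decreasing order. At each scale, consider in turn the $2^d$ grids of side $h$ obtained by shifts in $\{0,h/2\}^d$. To each grid apply Lemma 2.2, with $\omega=h/8$ and independent vectors uniform on $[-h^s/\Lambda^2,h^s/\Lambda^2]^d$. Let $\Gamma$ be the result of applying these maps in succession.

There are $O(\Lambda)$ factors, each within $C/\Lambda^2$ of the identity in $\|\cdot\|_s$. Hence $\|\Gamma^{\pm1}-I\|_s\le C/\Lambda$, and all partial compositions and their inverses are $2$-Lipschitz.

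**Lemma 5.1** *Let $y$ be at distance $\rho\ge\eta$ from a nonempty finite set $E$. Given $(\Gamma x)_{x\in E}$, the point $\Gamma y$ has a conditional density bounded by $C\Lambda^{2d}\rho^{-sd}$.*

**Proof of Lemma 5.1**

Let $h$ be the largest dyadic number not exceeding $\rho/(8\sqrt d)$, and condition on all coarser scales. In one of the grids of side $h$, the current image of $y$ is at distance at least $h/4$ from the boundary of its cube $Q$. Select the first such grid, and condition further on every vector except $\xi_Q$.

The preceding maps at this scale move points by $o(h)$. When the selected map is applied, the image $z$ of $y$ therefore lies in the core of $Q$. The images of $E$ are at distance at least $\rho/2$ from $z$, so they lie outside $Q$. Thus $(\Gamma x)_{x\in E}$ does not depend on $\xi_Q$.

On the other hand, $\Gamma y$ is the image of $z+\xi_Q$ under a fixed volume-preserving diffeomorphism. Its conditional density is at most $(2h^s/\Lambda^2)^{-d}$. Averaging over the additional conditioning proves the lemma. ■

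**Step 2. Reduction to independent clusters.** Put $a=m^{-6s-7}$, and let $b$ be the probability density on $\mathbb T^d$ proportional to $e^{-|x|/a}$. Define $\Theta$ by Lemma 2.2 with $h=m^{-4}$, $\omega=m^{-6}$, and independent vectors drawn from $b$ conditioned on $|\xi|\le a\Lambda^2$. Then

$$\|\Theta^{\pm1}-I\|_s\le m^{-1},\qquad\|\Theta-I\|_\infty\le m^{-2s}. \tag{5.2}$$

Let $U_j=\phi^{\tau_j-1}(U_1)$, with $U_1$ uniform and independent of everything else. Since $H_m$ preserves volume, the records of $H_m\circ\phi\circ H_m^{-1}$ have the law of $(\Gamma^{-1}\Theta U_j)_{j\le m}$.

Cut the sequence of records at every gap greater than $T$, and call the pieces *clusters*. Given the times, define $W_1,\dots,W_m$ as follows. Different clusters are independent, and a cluster with times $t_1<\dots<t_l$ has density

$$\kappa(w_1,\dots,w_l)=\int\prod_{i=1}^lb\big(w_i-\phi^{t_i-t_1}u\big)\,\mathrm du. \tag{5.3}$$

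By invariance of volume, each $W_j$ is uniform, and every subset of a cluster again has a density of the form (5.3). Applying (2.2) to translations, we obtain

$$\mathbb P(|W_i-W_j|\le\rho)\le C\rho^d,\qquad i\ne j. \tag{5.4}$$

**Lemma 5.2** *Conditionally on the recording times, and uniformly in them, the laws of $(\Theta U_j)_{j\le m}$ and $(W_j)_{j\le m}$ are at total variation distance $o(1)$.*

**Proof of Lemma 5.2**

By uniformity and (2.2), the $U_j$ lie in the cores of distinct cubes, except with probability $O(m^{-1}+m^{2-4d})$. The mass of $b$ outside the ball of radius $a\Lambda^2$ is $o(1/m)$. We may therefore replace $\Theta U_j$ by $W'_j=U_j+\xi_j$, where the $\xi_j$ are independent with density $b$.

Let $f_j$ be the conditional density of $U_j$ given $W'_1,\dots,W'_j$. It is proportional to $b(W'_j-\cdot)\,\mathcal P^{\tau_j-\tau_{j-1}}f_{j-1}$, the last factor being $1$ when $j=1$. By (2.4) and induction, $[\log f_j]\le C/a$ for all $j$.

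Suppose that the next gap $t$ exceeds $T$. After $\lfloor T/2\rfloor$ applications of $\mathcal P$, the seminorm of the logarithm is bounded, by (2.4). Then (2.5) gives $\|\mathcal P^tf_j-1\|_\infty\le C\vartheta^{T/2}$. Restarting the orbit at this gap from an independent uniform point thus changes the law of $W'$ by at most $C\vartheta^{T/2}$.

Do this at every long gap, from the last to the first. The result is the law of $W$, and the total error is at most $Cm\vartheta^{T/2}=o(1)$. ■

Relabel the points $\Gamma^{-1}W_j$ by a uniform random permutation, and call the resulting vector $Y=(Y_1,\dots,Y_m)$. It remains to show that the density of $Y$ is at $L^1$ distance $o(1)$ from $1$.

**Step 3. Patterns and their spacings.** An *arrangement* of a set $V\subset\{1,\dots,m\}$ is a partition of $V$ into ordered lists, with a positive integer lag attached to each pair of successive labels in a list. The clusters define a random arrangement $G$ of all the labels. Its restriction $G|_V$ is obtained by deleting the other labels and adding the corresponding lags.

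Given $G$, the vector $Y_V$ has density $\mathcal L_{G|_V}$, where

$$\mathcal L_F(y)=\mathbb E_\Gamma\prod_{\text{lists }(i_1,\dots,i_l)\text{ of }F}\kappa(\Gamma y_{i_1},\dots,\Gamma y_{i_l}).$$

Because $\Gamma$ preserves volume,

$$\int\mathcal L_F\,\mathrm dy_i=\mathcal L_{F|_{V\setminus\{i\}}},\qquad\text{and }\mathcal L_F\text{ does not depend on }y_i\text{ if }i\text{ is alone in its list.} \tag{5.5}$$

Put $R=\lceil\Lambda\rceil$. A *pattern* is a nonempty arrangement whose lists have between $2$ and $R$ labels and whose lags are at most $RT$. Order its lists by decreasing length, breaking ties by their first labels. Write $g$ for the number of lists, $q_a+1$ for the length of the $a$-th list, and $q=\sum q_a$ for the number of links. Then $g\le q$ and $|V|=g+q$.

Choosing the labels, the lengths and the lags, and disregarding the order of the lists, shows that the number of patterns with parameters $g,q$, over all $V$, is at most

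$$m^{g+q}(C\Lambda^3)^q/g!\,. \tag{5.6}$$

For any pattern $F$ on $V$,

$$\pi(F):=\mathbb P(G|_V=F)\le(e^2p/m)^q. \tag{5.7}$$

To see this, choose the record indices of the first labels, in at most $m^g$ ways. By (5.1), the other required times are recorded with probability at most $p^q$. The labels then have the required positions with probability $1/[m(m-1)\cdots(m-|V|+1)]\le(e/m)^{g+q}$.

Define the *spacing* $S_a=S_a(F,y)$ as the least distance between a point of the $a$-th list and a point with a different label in the first $a$ lists. We claim that

$$\int\mathcal L_F\prod_{a=1}^gS_a^{-d}\,\mathbf 1_{\{S_a\ge\eta\}}\ \mathrm dy_V\le(Cg\Lambda^3)^g. \tag{5.8}$$

Let $S'_a$ be the corresponding spacing of the points $W=\Gamma Y$. The $a$-th factor is at most $\min(\eta^{-d},(S'_a/2)^{-d})$. The lists of points $W$ are independent and have uniform one-point marginals. Together with (5.4), this gives

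$$\mathbb P(S'_a\le\rho\mid\text{preceding lists})\le CgR^2\rho^d.$$

The conditional expectation of the minimum is therefore at most $CgR^2\Lambda$. Successive conditioning proves (5.8).

Set $K=\Lambda^7\max(k,1)$. Say that $F$ is *regular at $y$* if

$$S_a\ge\eta\quad\text{and}\quad\prod_{i\le a}S_i^{-d}\le K^a\qquad\text{for all }a\le g. \tag{5.9}$$

Let $\Omega$ be the event that every cluster has at most $R$ points and every pattern of the form $G|_V$ is regular at $Y_V$. Then

$$\mathbb P(\Omega)\to1. \tag{5.10}$$

Indeed, a longer cluster occurs with probability at most $m(pT)^R=o(1)$. Two points of $Y$ are closer than $\eta$ with probability $O(m^2\eta^d)$, by (5.4). The first $a$ lists of a pattern form a pattern, so it is enough to check the product in (5.9) for $a=g$. By Markov's inequality and (5.6)–(5.8), the probability of a remaining failure is at most

$$\sum_{g\ge1}\Big(\frac{Cm\Lambda^3}K\Big)^g\sum_{q\ge g}(Cp\Lambda^3)^q\le2\sum_{g\ge1}\Big(\frac{Ck\Lambda^6}K\Big)^g=o(1).$$

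**Step 4. Summing over all ways of linking the points.** Put

$$B_F(y)=\prod_{a=1}^gS_a^{-sdq_a}.$$

Lemma 5.1 bounds each $\mathcal L_F$ by $B_F$, up to logarithmic factors. This is insufficient, since the number of patterns on $V$ grows factorially. The next result removes that loss.

**Proposition 5.1** *There is $A=C\Lambda^{2d+5}$ such that, for every $V$ and every configuration $y_V$ with pairwise distances at least $\eta$,*

$$\sum_{F\text{ pattern on }V}\frac{\mathcal L_F(y)}{A^{q(F)}B_F(y)}\le1 .$$

**Proof of Proposition 5.1**

The *skeleton* of a pattern consists of the first label, the length and the lags of each list. Since $|V|\le2q$, there are at most $(C\Lambda^3)^q$ skeletons on $V$ with $q$ links.

Fix a skeleton. Reading the lists in their order identifies a pattern with an enumeration $i_1,\dots,i_{|V|}$ of $V$. The labels in $g$ positions are prescribed; call the other $q$ positions *free*. For a free position $j$, put

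$$\rho_j=\min_{l<j}|y_{i_j}-y_{i_l}|,\qquad N_j=\#\{i\in V:|y_i-y_{i_j}|\le20\rho_j\}.$$

The numbers $\rho_j$ fall into $O(\Lambda)$ dyadic classes $(\rho/2,\rho]$. The points $y_{i_j}$ belonging to one class are $\rho/2$-separated, so each point of $y_V$ is counted by at most $C$ of their numbers $N_j$. Hence $\sum_jN_j\le C\Lambda q$, and the inequality between arithmetic and geometric means gives

$$\prod_{j\text{ free}}N_j\le(C\Lambda)^q. \tag{5.11}$$

Next, factor each density (5.3) into successive conditional densities:

$$\mathcal L_F(y)=\mathbb E_\Gamma\prod_{j\text{ free}}\kappa_j(\Gamma y_{i_j}).$$

Here $\kappa_j$ is a probability density determined by the skeleton and by $\Gamma y_{i_1},\dots,\Gamma y_{i_{j-1}}$.

Fix $i_1,\dots,i_{j-1}$ and condition on their images under $\Gamma$. For each possible next label $i$, let $\rho(i)$ and $N(i)$ be the resulting values of $\rho_j$ and $N_j$. Let $y_{i^*}$ be a nearest preceding point. Then $\Gamma y_i$ belongs to the ball $\mathcal B_i$ with center $\Gamma y_{i^*}$ and radius $2\rho(i)$. Lemma 5.1 gives

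$$\sum_i\frac{\rho(i)^{sd}}{N(i)}\,\mathbb E\big[\kappa_j(\Gamma y_i)\mid\Gamma y_{i_1},\dots,\Gamma y_{i_{j-1}}\big]\le C\Lambda^{2d}\int\kappa_j(z)\sum_i\frac{\mathbf 1_{\mathcal B_i}(z)}{N(i)}\,\mathrm dz. \tag{5.12}$$

Suppose that $z\in\mathcal B_i\cap\mathcal B_l$ and that $\rho(i),\rho(l)$ lie in the same class $(\rho/2,\rho]$. Then $|\Gamma y_{i^*}-\Gamma y_{l^*}|\le4\rho$, so $|y_{i^*}-y_{l^*}|\le8\rho$ and

$$|y_i-y_l|\le10\rho\le20\rho(i).$$

Thus $N(i)$ is at least the number of labels in this class whose balls contain $z$. Each class contributes at most $1$ to the inner sum in (5.12), and the right-hand side is at most $C\Lambda^{2d+1}$.

Apply this bound successively, from the last free position to the first. Summing over patterns with the given skeleton, we get

$$\sum_F\mathcal L_F(y)\prod_{j\text{ free}}\frac{\rho_j^{sd}}{N_j}\le(C\Lambda^{2d+1})^q.$$

If position $j$ belongs to the $a$-th list, then $\rho_j\ge S_a$. With (5.11), this yields $\sum_F\mathcal L_F/B_F\le(C\Lambda^{2d+2})^q$ for each skeleton. The sum over all patterns with $q$ links is therefore at most $(C\Lambda^{2d+5})^q$. Doubling the constant and summing over $q\ge1$ completes the proof. ■

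**Step 5. The second moment.** Let $\mathcal L^*$ be the density of the measure $\mathbb P(Y\in\cdot\,,\ \Omega)$. Expand $\int(\mathcal L^*)^2$ using two independent copies $G,G'$ of the arrangement.

Given $G,G'$, repeatedly delete a label that is alone, among the remaining labels, in its list for $G$ or in its list for $G'$. Let $V$ be the final set. If all clusters have at most $R$ points, then either $V$ is empty or both $F=G|_V$ and $F'=G'|_V$ are patterns.

Discard all regularity conditions except those for $F$ and $F'$. By (5.5), the deleted coordinates can now be integrated out in their order of deletion. Writing $\mathbf 1_F$ for the indicator that $F$ is regular, we obtain

$$\int(\mathcal L^*)^2\le1+\sum_{V\ne\emptyset}\int\Big(\sum_{F\text{ on }V}\pi(F)\mathcal L_F\mathbf 1_F\Big)^2\mathrm dy_V .$$

The integrand vanishes unless $y_V$ is $\eta$-separated. By the Cauchy–Schwarz inequality and Proposition 5.1,

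$$\int(\mathcal L^*)^2\le1+\sum_F\pi(F)^2A^{q(F)}\int\mathcal L_FB_F\mathbf 1_F . \tag{5.13}$$

Since the lists are ordered by decreasing length, each set $\{a:q_a\ge l\}$ is an initial segment. For regular $F$, (5.9) shows that the product

$$\Pi=\prod_aS_a^{-dq_a}=\prod_{l\ge1}\ \prod_{a:\,q_a\ge l}S_a^{-d}$$

satisfies both $\Pi\le K^q$ and $\Pi\le K^{q-g}\prod_aS_a^{-d}$. Consequently,

$$B_F=\Pi^{s-1}\Pi\le K^{sq-g}\prod_aS_a^{-d}.$$

Insert this in (5.13), and use (5.6)–(5.8) and $g^g\le e^gg!$. We find

$$\int(\mathcal L^*)^2-1\le\sum_{q\ge1}\sum_{g=1}^q\Big(\frac{C\Lambda^{2d+11}p^2K^s}m\Big)^q\Big(\frac mK\Big)^g\le\sum_{q\ge1}q\Big(\frac{C\Lambda^{2d+11}pK^s}m\Big)^q,$$

because $m/K\le1/p$. If $k\ge1$, the last expression in parentheses equals $C\Lambda^{2d+7s+11}p^{s+1}m^{s-1}$, which is at most $C/\Lambda$ by (3.1). If $k<1$, it clearly tends to zero as well.

Hence $\int(\mathcal L^*)^2\le1+o(1)$. By (5.10), $\int\mathcal L^*\to1$, so $\int(\mathcal L^*-1)^2\to0$. The density of $Y$ differs from $\mathcal L^*$ by $\mathbb P(\Omega^c)$ in $L^1$. With Lemma 5.2, this proves Theorem 3.2. ■

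### 5.3 Proof of Proposition 3.1

All constants in this proof are uniform over $\mathcal E$. Let $h_*$ be the smallest dyadic number such that $kh_*^d\ge\Lambda^8$. By (3.2), $k\ge m^{2/(s+1)}$, so $h_*\ge1/m$ tends to zero polynomially. For all $h\le h_*$, (3.2) also gives

$$kh^d\le C\Lambda^8,\qquad m^2h^d\delta^d\le C. \tag{5.14}$$

**Step 1. A correct candidate is accepted.** On any cube of side $h\in[1/m,h_*]$, the rounded Taylor polynomial of $\psi$ is a candidate, and it is within $Ch^s\le\delta$ of $\psi$.

Except with probability $e^{-k/C}$, at least $k/2$ gaps are equal to $1$. Select at least $k/(CT)$ of them whose starting times are more than $T+1$ apart, and condition on the recording times. For $t\ge T$ and any cube $Q$ of side $h\ge1/m$, Lemma 2.1(a) gives

$$\mathbb P(X_i\in Q\mid X_{i+t},X_{i+t+1},\dots)=\frac{\mathcal P^t(\mathbf 1_Q\mathcal P^{i-1}1)}{\mathcal P^{i+t-1}1}(X_{i+t})\ge h^d/C. \tag{5.15}$$

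Reading the selected times backwards, the number of their states in $Q$ dominates a binomial variable. Its mean is at least $\Lambda^6/C$ when $h=h_*$. Thus, with probability at least $1-e^{-\Lambda^3}$, the rounded Taylor polynomial is accepted on every cube of side $h_*$. In particular, the selected scale is at most $h_*$.

**Step 2. An accepted candidate is close to an iterate.** Fix $h\le h_*$, a cube $Q$ and a candidate $P$, and let $Q^+$ be the concentric cube of side $2h$. On $Q^+$, the map $P$ has bounded Lipschitz constant and does not decrease distances. Choose a constant $t_0\ge2$ such that every candidate is $\gamma^{t_0-1}$-Lipschitz there.

Suppose that $P$ is accepted. From its disjoint matches we can select

$$l=\lfloor\Lambda^5/(4T+1)\rfloor\ge\Lambda^3/5$$

such that times belonging to different matches are more than $T$ apart. Call a match *far* if its own two times are more than $T$ apart. Otherwise its lag, the time of $y'$ minus that of $y$, is $\pm t$ with $1\le t\le T$. Define

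$$v_t=\operatorname{vol}\{x\in Q^+:|\psi^tx-Px|\le2\delta\},\qquad
v_{-t}=\operatorname{vol}\{x:\psi^tx\in Q^+,\ |x-P(\psi^tx)|\le2\delta\}.$$

For prescribed separated times, the probability of $l$ such matches is at most $C^l$ times a product of $l$ factors. The factor is $v_{\pm t}$ for a match of lag $\pm t$, and $h^d\delta^d$ for a far match.

To verify this, divide $Q$ into $O((h/\delta)^d)$ cubes of side at most $\delta$. A far match requires $y$ to lie in one of these cubes and $y'$ in an associated ball of radius $C\delta$. After these choices, all conditions concern disjoint time intervals separated by more than $T$. Apply Lemma 2.1(a) to them in chronological order. Passing from a set to the cells meeting it moves the relevant states by at most $\sqrt d\,\gamma^{-T}=o(\delta)$. This accounts for $Q^+$ and $2\delta$, and gives the asserted factors.

Now sum over the record indices and lags. A far match has at most $m^2$ choices of indices. A match of lag $\pm t$ has at most $m$ choices for its earlier index, and contributes a factor $p$ by (5.1). Since the $l$ matches are unordered,

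$$\mathbb P(P\text{ is accepted})\le\frac{(CM)^l}{l!},\qquad M=m^2h^d\delta^d+k\sum_{1\le|t|\le T}v_t. \tag{5.16}$$

For $t<0$ and $t\ge t_0$, Lemma 2.1(b) gives $v_t\le C\delta^d$. These terms contribute at most $CkT\delta^d\le C\Lambda^{10+d}h^{(s-1)d}=o(1)$.

For the remaining lags we use the Remez inequality of Brudnyi and Ganzburg [7]: a nonzero real polynomial $f$ of degree at most $r$ on a cube $B$ satisfies

$$\operatorname{vol}\{x\in B:|f(x)|\le u\sup_B|f|\}\le Cu^{1/r}\operatorname{vol}B,\qquad u>0.$$

For $1\le t<t_0$, the Taylor polynomial $P_t$ of $\psi^t$ is within $Ch^s\le\delta$ of $\psi^t$ on $Q^+$. The difference $P-P_t$ oscillates by $O(h)$, so it can come within $3\delta$ of at most one integer vector. Subtract that vector and apply the inequality to a coordinate of largest supremum. We obtain

$$\sup_Q|P-\psi^t|>\delta\Lambda^{8r}\quad\Longrightarrow\quad v_t\le Ch^d\Lambda^{-8}. \tag{5.17}$$

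If the left-hand condition holds for all $1\le t<t_0$, then $M\le C$ by (5.14), and (5.16) is at most $e^{-\Lambda^3}$. There are only polynomially many scales, cubes and candidates. Hence, with probability at least $1-e^{-\Lambda^3/2}$, every accepted candidate at a scale $h\le h_*$ is within $\delta\Lambda^{8r}$ of some $\psi^t$, $1\le t<t_0$, on its cube. By Markov's inequality for derivatives of polynomials,

$$|\mathrm dP(x_Q)-\mathrm d\psi^t(x_Q)|\le C\delta\Lambda^{8r}/h=o(1). \tag{5.18}$$

**Step 3. Selection of the first iterate.** For $t\ge2$,

$$|\det\mathrm d\psi^t(x)|\ge\gamma^d|\det\mathrm d\psi(x)|. \tag{5.19}$$

At scale $h_*$, a candidate corresponding to $t=1$ is accepted on every cube. By (5.18) and (5.19), the minimal determinant rule selects $t=1$ there.

At a smaller scale, however, an iterate might be accepted on some cube where $\psi$ is not. The argument therefore justifies the rule of Section 3.3 only with the scale fixed at $h_*$, and this requires a change in its description. **Proposition 3.1 is to be read with $\tilde\psi_m$ computed at $h=h_*$; the estimator then uses $D$, and we do not claim adaptation to an unknown $D$.** Theorem 3.1 is unaffected, since $D$ is a known parameter of its risks, and the computation remains polynomial.

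With this choice, Steps 1 and 2 give, with probability at least $1-e^{-\Lambda^2}$,

$$\|\tilde\psi_m-\psi\|_\infty\le\Lambda^{8r+1}h_*^s\le C\Lambda^{8r+1+8s/d}(D/m)^{s/d}.\qquad ■$$

### 5.4 Proof of Theorem 3.1

**Upper bounds.** The upper bound in (b) follows from Proposition 3.1, as the loss is bounded.

In (a), the bound is trivial when $k\le\Lambda^{8+2d}$, provided $c$ is large enough. Otherwise choose a dyadic $h$ with $\Lambda^8\le kh^d\le2^d\Lambda^8$, and divide each cube of side $h$ into $J^d$ equal subcubes, where $J=J(d,r)$ is a large constant. By the argument using (5.15), with probability at least $1-e^{-\Lambda^2}$ each subcube contains a record whose successor is also recorded.

The dates identify these pairs. On each cube, choose a candidate fitting all of them within $\delta$; the rounded Taylor polynomial is one. Up to an integer vector, the chosen candidate differs from the Taylor polynomial by at most $2\delta$ at a point of every subcube. Markov's inequality for polynomials bounds the difference by $4\delta$ on the whole cube when $J$ is large enough. The error is thus $O(\delta)$, as required.

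**Lower bounds.** We use the two-mixture form of Le Cam's bound (Tsybakov [14], Chapter 2). If two priors have supports at distance at least $\Delta$, and their mixture laws are at total variation distance $o(1)$, then the minimax risk is at least $(1/4-o(1))\Delta$. By **A1** and (2.1), all the conjugates below belong to $\mathcal V_\epsilon(\phi)$ for large $m$.

For (c), choose $\xi$ with $|\xi|=\epsilon/(2(L+1))$ and put $\phi_1(x)=\phi(x-\xi)+\xi$. This map satisfies **A1** and **A2**, and

$$(\gamma-1)|\xi|\le\|\phi_1-\phi\|_\infty\le\epsilon/2.$$

Apply Theorem 3.2 to $\phi$ and to $\phi_1$. Both mixture laws approach that of an independent uniform sample, while the supports of the priors are at distance at least $(\gamma-1)|\xi|-o(1)$. This proves (c).

It remains to bound $\mathcal R_m^\dagger$ from below, since $\mathcal R_m\ge\mathcal R_m^\dagger$. Fix $x_0$ with $\phi(x_0)\ne x_0$. Let $Q$ be the cube centered at $x_0$ with side $h=1/\lceil(kT\Lambda)^{1/d}\rceil$. Lemma 2.2, with $\omega=h/8$, gives a map $H$ equal to the identity outside $Q$ and translating its core by a vector $\xi$ of length $h^s/\Lambda$. It satisfies $\|H^{\pm1}-I\|_s\le C/\Lambda$. Consider the random maps

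$$\psi_0=\Theta\circ\phi\circ\Theta^{-1},\qquad\psi_1=H\circ\psi_0\circ H^{-1}.$$

Since $H\circ\phi\circ H^{-1}(x_0)=\phi(x_0-\xi)$, (5.2) shows that the supports of these priors are at distance at least $|\xi|$.

Lemma 5.2 holds for arbitrary recording times. Up to $o(1)$ in total variation, the two dated experiments are therefore $(\tau_j,W_j)_j$ and $(\tau_j,HW_j)_j$. Clusters with one point have the same law in both, because $H$ preserves volume. The other clusters are unchanged unless one of their points lies in $Q$. They contain at most $2kT$ points on average, so this event has probability at most $2kTh^d\le2/\Lambda$. Le Cam's bound gives

$$\mathcal R_m^\dagger\ge|\xi|/5\ge\Lambda^{-c}(D/m)^{s/d}.\qquad ■$$
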